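# Sharp Feature Thresholds for Bisimulation Metric Approximation by Basis Refinement in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prototype-based basis refinement for Markov Decision Processes (MDPs) alternates between computing a metric from a set of features and computing features from that metric. We determine how many features must be used at once for such a process to approximate the Kantorovich bisimulation metric, when the features are 1-Lipschitz for metrics already computed. With $n\ge 7$ states, the answer is exactly $\lfloor n^2/4\rfloor$. This many features always give a factor 2 approximation in the limit. With one feature fewer, there is an MDP in which all true distances equal 1, while all computed distances tend to 0 as the discount factor tends to 1, however the features are chosen. If only the latest metric may be consulted, the threshold is exactly $\binom n2$. Two actions suffice to force $(1-o(1))n^2/4$ features, and quadratically many are needed even for Markov chains with horizon $O(\log\log n)$.

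## 1 Introduction

Bisimulation metrics measure how differently two states of an MDP behave [Desharnais et al., 2004, Ferns et al., 2004]. The standard way of computing them solves a transportation problem for every pair of states in every iteration. An appealing alternative was proposed by [Comanici et al., 2015]. Their method compares next-state distributions through the expectations of a finite set of features, one per *prototype*, and builds the next features from the resulting metric. Their convergence criterion asks that the limit vanish exactly on bisimilar states. It says nothing about the size of the other distances, although these decide which states an $\epsilon$-cover groups together.

We ask how many features the alternation needs in order to get the distances right up to a constant factor. There are reasons to expect a small number. One feature is enough to get the zero distances right (Proposition 3.1), and any metric on $n$ states can be stored in $n$ coordinates. For a single comparison step in total variation, $\tilde O(n^{3/2})$ test functions preserve all distances among $n$ distributions within a factor 6 [Kamath et al., 2025].

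Once the metric is fed back into the features, the answer is quadratic. We prove that the threshold is exactly $\lfloor n^2/4\rfloor$, or $\binom n2$ when each set of features depends only on the previous one (Theorems 3.1 and 4.1). Below the threshold, the computed metric can collapse completely. The constant $1/4$ persists with two actions (Theorem 4.2). For Markov chains, one feature per state can shrink a distance of $1/3$ to $\exp(-n^{\Omega(1)})$ (Theorem 5.1). The lower bounds allow an exact model, any number of iterations and unlimited computation.

The closest earlier work concerns witnesses for behavioural distances. Using one optimal test function per pair and per iteration, as in [Rady and van Breugel, 2023], gives the upper bound $\binom n2$. Related constructions appear in [Turkenburg et al., 2026, König and Messing, 2026]. Example 3.5 in the extended version of [Turkenburg et al., 2026] shows that distances to single states, used as test functions, can lose a factor 2. We know of no earlier lower bound on the number of features that applies to every way of choosing them in this iteration. Collapse of learned bisimulation embeddings was studied by [Kemertas and Aumentado-Armstrong, 2021], who trace it to uninformative rewards. Here it is caused by the number of features alone.

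## 2 Background and notation

An MDP has a set $S$ of $n\geq2$ states, finitely many actions $a$, transition distributions $P^a(s)$, rewards $R^a(s)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. Its *horizon* is $1/(1-\gamma)$. A *feature* is a function $S\to\mathbb R$. We write $\mathcal U(B)$ for the uniform distribution on $B$, and we use "metric" to mean pseudometric.

Let $\Omega(d)$ be the set of features that are 1-Lipschitz for a metric $d$. The Kantorovich distance has two equivalent forms [Villani, 2003]:
$$\mathcal K(d)(\mu,\nu)=\max_{f\in\Omega(d)}\big(\mathbb E_\mu[f]-\mathbb E_\nu[f]\big)=\min_\xi\mathbb E_\xi[d],$$
where $\xi$ ranges over the couplings of $\mu$ and $\nu$. Following [Comanici et al., 2015], a set of features $\Gamma$ generates the metric
$$\mathcal D(\Gamma)(s,t)=\max_a\Big[(1-\gamma)|R^a(s)-R^a(t)|+\gamma\sup_{f\in\Gamma}\big|\mathbb E_{P^a(s)}[f]-\mathbb E_{P^a(t)}[f]\big|\Big],\tag{1}$$
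where an empty supremum is 0.

The operator $\mathcal T(d)=\mathcal D(\Omega(d))$ is a monotone $\gamma$-contraction in the supremum norm. Its fixed point $d^*$ is the Kantorovich bisimulation metric [Ferns et al., 2004]. The iterates $d_j=\mathcal T^j(0)$ satisfy $d^*-\gamma^j\le d_j\le d^*\le1$. For a pair $e=\{s,t\}$ of distinct states, we abbreviate $d(s,t)$ to $d(e)$.

## 3 The width of a refinement

In this section we formalize the alternation between features and metrics, leaving the choice of features unrestricted apart from a Lipschitz condition.

**Definition 3.1.** A **run** is a sequence $\Gamma_0=\emptyset,\Gamma_1,\dots,\Gamma_T$ of finite sets of features in which each $f\in\Gamma_i$ belongs to $\Omega(\mathcal D(\Gamma_j))$ for some $j<i$, possibly depending on $f$. The run is **layered** if one can always take $j=i-1$. Its **width** is $\max_i|\Gamma_i|$.

Algorithm 1 of [Comanici et al., 2015] gives each prototype $\kappa$ either its old feature or the new feature $s\mapsto\tau(\mathcal D(\Gamma_{i-1})(\kappa,s))$. If the activation $\tau$ is 1-Lipschitz, this is a run whose width is at most the number of prototypes.

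The Lipschitz condition is what prevents overestimation. If $|f(x)-f(y)|>d(x,y)$, then two prototypes with equal rewards that move surely to $x$ and to $y$ are farther apart under $\mathcal D(\{f\})$ than under $\mathcal T(d)$.

Our lower bounds also allow circular dependencies, so they cover fixed points of the process.

**Definition 3.2.** A **closed family** is a nonempty finite collection $\mathscr G$ of finite sets of features such that every feature in a member belongs to $\Omega(\mathcal D(\Gamma'))$ for some $\Gamma'\in\mathscr G$. Its width is $\max_{\Gamma\in\mathscr G}|\Gamma|$, and its **envelope** is the metric $\bar d=\max_{\Gamma\in\mathscr G}\mathcal D(\Gamma)$.

The sets in a run form a closed family.

**Lemma 3.1.** *All features of a closed family lie in $\Omega(\bar d)$. Moreover, $\bar d\le\mathcal T(\bar d)$ and $\bar d\le d^*$.*

*Proof.* The first claim follows from $\mathcal D(\Gamma')\le\bar d$, and it implies the second. By monotonicity, $\bar d\le\mathcal T^j(\bar d)\to d^*$. □

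Width is no obstacle if only the zero distances matter. The following is a variant of the single-feature refinement in Section 3.1 of [Comanici et al., 2015].

**Proposition 3.1.** *Some layered run of width one ends in a metric with the same zero set as $d^*$.*

*Proof.* Suppose $\mathcal D(\Gamma_i)$ and $d_{i+1}$ have the same zero set, as they do for $i=0$. Let $F$ be the space of features that are constant on the corresponding classes. Then $\Omega(\mathcal D(\Gamma_i))$ is a neighbourhood of 0 in $F$. Pick $f$ in it that avoids the kernel of every functional $\mathbb E_{P^a(s)}-\mathbb E_{P^a(t)}$ that is nonzero on $F$, and put $\Gamma_{i+1}=\{f\}$. Then $\mathcal D(\Gamma_{i+1})$ and $d_{i+2}$ have the same zero set. These zero sets decrease to that of $d^*$, and reach it because $S$ is finite. □

### 3.1 Metric approximation results

**Theorem 3.1.** *For every MDP and every $j\ge1$:*

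*(a) some layered run of width at most $\binom n2$ ends in a set $\Gamma$ with $\mathcal D(\Gamma)=d_j$;*

*(b) some run of width at most $\lfloor n^2/4\rfloor$ ends in a set $\Gamma$ with $\frac12d_j\le\mathcal D(\Gamma)\le d^*$.*

Part (a) is the known construction. The point of (b) is that the factor 2 is lost only once, regardless of $j$. We use Mantel's theorem: a triangle-free graph on $n$ vertices has at most $\lfloor n^2/4\rfloor$ edges [Mantel, 1907]. The selection rule below resembles the greedy spanner of [Althöfer et al., 1993] with the order reversed. Triangles are also used to discard test functions in [Kamath et al., 2025].

*Proof.* For each $i\ge1$ and each pair $e$, choose $g_{i,e}\in\Omega(d_{i-1})$ such that the metric $\rho_{i,e}=\mathcal D(\{g_{i,e}\})$ satisfies $\rho_{i,e}(e)=d_i(e)$. The sets $\Gamma_i=\{g_{i+1,e}\}_e$ generate $d_{i+1}$, and $\mathcal D(\emptyset)=d_1$. This proves (a).

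Put $N=\lfloor n^2/4\rfloor$. Let $c$ be either $d_i/2$, or $c(x,y)=|f(x)-f(y)|$ for some $f\in\Omega(d_i)$. We claim that at most $N$ of the features $g_{i,e}$ generate a metric that dominates $c$.

Scan the pairs in non-increasing order of $c$. Select $e$ unless $\rho_{i,e'}(e)\ge c(e)$ for some previously selected $e'$. The features of the selected pairs generate a metric that dominates $c$. Suppose the selected pairs contain a triangle on $x,y,z$, with $e=\{x,z\}$ selected first. Since the other two sides were selected later,
$$d_i(x,z)=\rho_{i,e}(x,z)\le\rho_{i,e}(x,y)+\rho_{i,e}(y,z)<c(x,y)+c(y,z).$$
If $c=d_i/2$, the right side is at most $2c(x,z)=d_i(x,z)$. In the other case it equals $c(x,z)\le d_i(x,z)$, because the largest distance among three real numbers is the sum of the other two. Both cases are contradictory, so Mantel's theorem proves the claim.

Call a feature *reachable* if it is 1-Lipschitz for the final metric of some run of width at most $N$. By concatenating runs, any set of at most $N$ reachable features is the last set of such a run. The constant features $\Omega(d_0)$ are reachable. If all of $\Omega(d_{i-1})$ is reachable, the claim with $c(x,y)=|f(x)-f(y)|$ shows that every $f\in\Omega(d_i)$ is reachable. Hence all $g_{j,e}$ are reachable. The claim with $c=d_j/2$ and Lemma 3.1 now give (b). □

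## 4 Collapse below the threshold

We now show that removing a single feature from either bound of Theorem 3.1 rules out every approximation factor that is independent of $\gamma$, even one that depends on $n$.

### 4.1 The exact thresholds

**Theorem 4.1.** *For each $n\ge7$ there are two $n$-state MDPs in which $d^*(e)=1$ for every pair $e$ and every $\gamma$, such that $\bar d\le n^6(1-\gamma)$ holds for*

*(a) every closed family of width less than $\lfloor n^2/4\rfloor$ in the first MDP;*

*(b) every layered run of width less than $\binom n2$ in the second MDP.*

*Proof.* Assign to each pair $e$ a set $B_e\subset S$, so that the unordered cuts $\{B_e,S\setminus B_e\}$ are distinct. For (a), take $|B_e|=\lfloor n/2\rfloor$. There are enough such cuts: 35 for $n=7$, and at least $\frac12\binom n3\ge\binom n2$ for $n\ge8$. For (b), take $B_e=e$.

Order the states. There is one action for each pair $e=\{s<t\}$. Under this action, $s$ earns 1 and moves to $\mathcal U(B_e)$, while $t$ earns 0 and moves to $\mathcal U(S\setminus B_e)$. Every other state earns $1/2$ and moves to the average of these two distributions. The metric equal to 1 on all pairs is fixed by $\mathcal T$, so it is $d^*$.

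Write $h=1-\gamma$, $N=\lfloor n^2/4\rfloor$ and $M=\max\bar d$, and suppose that $M>n^6h$. Set $\eta_0=0$ and $\eta_{i+1}=N(\eta_i+h)$, so that $h\le\eta_3\le3N^3h<M/4$. By Lemma 3.1, each feature in the family takes values in an interval of length $M$. Say that $f$ *$\eta$-fits* $e$ if, possibly after replacing $f$ by $-f$,
$$f(x)-f(y)\ge M-\eta\qquad\text{for all }x\in B_e,\ y\notin B_e.$$
We need two observations.

First, if $\mathcal D(\Gamma)(e)\ge M-\eta_i$ for a member $\Gamma$ and some $i\le2$, then some $f\in\Gamma$ $\eta_{i+1}$-fits $e$. Indeed, under any action other than $e$, one state of $e$ has the average reward and distribution. That action contributes at most $(h+M)/2<M-\eta_i$ to (1). The maximum is therefore attained by action $e$. Up to sign, some $f\in\Gamma$ then has average difference at least $M-\eta_i-h$ across the cut. This is an average of at most $N$ differences, each at most $M$. So each is at least $M-N(\eta_i+h)$.

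Second, no feature in the family $\eta_3$-fits two pairs. Its sorted values have at most one gap longer than $M/2$, and that gap determines the cut.

Now choose $\Gamma$ and $e$ with $\mathcal D(\Gamma)(e)=M$. Some $f\in\Gamma$ $\eta_1$-fits $e$, and $f\in\Omega(\mathcal D(\Gamma'))$ for a member $\Gamma'$. Thus $\mathcal D(\Gamma')(e')\ge M-\eta_1$ for every pair $e'$ that crosses the cut $B_e$. Each such $e'$ is $\eta_2$-fitted by its own feature in $\Gamma'$. In case (a) there are exactly $N$ crossing pairs, which contradicts the bound on the width.

In case (b), take $\Gamma=\Gamma_i$ and $\Gamma'=\Gamma_{i-1}$. Both are nonempty, so $i\ge2$. The features just found all lie in $\Omega(\mathcal D(\Gamma_{i-2}))$.

Every pair $\{x,y\}$ crosses $B_{e'}=e'$ for some $e'$ that crosses $B_e=e$. If $\{x,y\}=e$, take $e'=\{x,z\}$ with $z\notin e$. Otherwise, say $x\notin e$, take $e'=\{x,z\}$ with $z\in e\setminus\{y\}$. Therefore $\mathcal D(\Gamma_{i-2})\ge M-\eta_2$ on all pairs. The two observations give $|\Gamma_{i-2}|\ge\binom n2$, a contradiction. □

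### 4.2 Two actions

The preceding construction spends one action on each pair. We next obtain the same leading constant with two actions. A polylogarithmic number of auxiliary states will force each of about $n^2/4$ pairs to use a different feature.

**Theorem 4.2.** *Let $m\ge2$, $k=\lceil\log_2m\rceil$, $0<\epsilon\le1/8$ and $0<\theta\le1$. There is a two-action MDP with $2m+128k^3+4$ states, including disjoint sets $X,Y$ of size $m$, such that:*

*(a) for every $\gamma$, every closed family of width at most $(1-\theta)m^2$ has $\bar d\le3\epsilon$ on $X\times Y$;*

*(b) if $1-\gamma\le\theta\epsilon^4/(18k^3)$, then $d^*\ge1-3\epsilon$ on $X\times Y$.*

*Proof.* Put $\delta=\theta\epsilon^3/k$, and call the actions *go* and *wait*.

**Construction.** There are two absorbing states. State $\top$ earns 1 under both actions, and state $\bot$ earns 1 under *wait*. All other rewards in the MDP are 0. Two states $\mathsf p,\mathsf q$ stay in place under *wait*. Under *go* they move to $\mathcal U(X)$ and $\mathcal U(Y)$, respectively.

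Take two disjoint copies of $\{1,\dots,k\}\times\{\pm1\}^2$, whose elements we call left and right *ports*. A left port $\ell=(i,b,j)$ and a right port $r=(i',b',j')$ have the type
$$\sigma(\ell,r)=\begin{cases}bb'(j-j')/2&\text{if }i=i',\\1&\text{otherwise.}\end{cases}$$
Each type has two associated distributions, written as mixtures of states:

| $\sigma$ | $\alpha^+_\sigma$ | $\alpha^-_\sigma$ |
|---|---|---|
| $1$ | $(1-\epsilon)\mathsf p+\epsilon\top$ | $(1-\epsilon)\mathsf q+\epsilon\bot$ |
| $0$ | $(1-\delta)\mathsf p+\delta\top$ | $(1-\delta)\mathsf q+\delta\bot$ |
| $-1$ | $(1-\epsilon^2)\mathsf p+\epsilon^2\top$ | $(1-\epsilon^2)\mathsf q+\epsilon^2\top$ |

List the $L=16k^2$ left-right pairs as $(\ell_c,r_c)$, $c=1,\dots,L$. For each of the $8k$ ports $z$ and each $c$, create a state $(z,c)$. Action *wait* advances $c$ cyclically. Under *go*, with $\sigma=\sigma(\ell_c,r_c)$, the state moves to $\alpha^+_\sigma$ if $z=\ell_c$, to $\alpha^-_\sigma$ if $z=r_c$, and to their average otherwise. We identify the port $z$ with the state $(z,1)$.

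Label the states of $X$ by distinct strings in $\{\pm1\}^k$, and do the same for $Y$. Under both actions, $x\in X$ moves to the uniform distribution $\mu_x$ on the $2k$ left ports $(i,x_i,j)$. Likewise, $y\in Y$ moves to the uniform distribution $\nu_y$ on the right ports $(i,y_i,j)$.

**Proof of (a).** Let $u=\max\{\bar d(\mathsf p,\mathsf q),2\epsilon\}$. Since $\bar d\le1$, the distance $\mathcal K(\bar d)(\alpha^+_\sigma,\alpha^-_\sigma)$ is at most $u+\epsilon$, $u+\delta$ and $(1-\epsilon^2)u$ for $\sigma=1,0,-1$, respectively. All three bounds are at most $3u/2$.

Fix ports $z,z'$, and apply $\bar d\le\mathcal T(\bar d)$ at a counter value that maximizes $\bar d((z,c),(z',c))$. Since *wait* only discounts this maximum, $\bar d(z,z')$ is at most the largest Kantorovich distance, over all $c$, between the two *go* distributions. Unless $\{z,z'\}=\{\ell_c,r_c\}$, those distributions are equal or differ by $\pm(\alpha_\sigma^+-\alpha_\sigma^-)/2$. Consequently,
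$$\bar d(z,z')\le\begin{cases}3u/4&\text{for ports on the same side},\\u+\delta&\text{for a left-right pair of type }0,\\(1-\epsilon^2)u&\text{for a left-right pair of type }-1.\end{cases}\tag{2}$$
Matching $(i,x_i,j)$ with $(i,y_i,j)$ uses only type 0. Hence $\bar d\le u+\delta$ on $X\times Y$.

For $f\in\Omega(\bar d)$, write $\Delta_{xy}=\mathbb E_{\mu_x}[f]-\mathbb E_{\nu_y}[f]$. We claim that whenever $(x,y)\ne(x',y')$,
$$|\Delta_{xy}|+|\Delta_{x'y'}|\le2(u+\delta)-\epsilon^2u/k.\tag{3}$$
If the two terms have opposite signs, the left side equals $|\Delta_{xy}-\Delta_{x'y'}|$. By the first line of (2), this is at most $3u/2$, and (3) follows.

Otherwise the left side equals $|\Delta_{xy}+\Delta_{x'y'}|$. This is at most the $\bar d$-cost of any matching between the atoms of $\mu_x+\mu_{x'}$ and those of $\nu_y+\nu_{y'}$. We count atoms with multiplicity, each with mass $1/(2k)$. Choose $i$ with $(x_i,y_i)\ne(x'_i,y'_i)$.

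- If $y_i\ne y'_i$, match the left atom $(i,x_i,j)$ to the right atom $(i,-x_ij,-j)$, for $j=\pm1$.
- Otherwise $x_i\ne x'_i$. Match the right atom $(i,y_i,j)$ to the left atom $(i,y_ij,-j)$, for $j=\pm1$.

In either case both matches have type $-1$. The remaining atoms can be matched with equal first and last entries, which gives type 0. Now (2) implies (3).

By (3), a feature has $|\Delta_{xy}|>u+\delta-\epsilon^2u/(2k)$ for at most one pair $(x,y)$. So for every member $\Gamma'$, at least $\theta m^2$ pairs have $\mathcal D(\Gamma')(x,y)\le u+\delta-\epsilon^2u/(2k)$. Using $u\ge2\epsilon$,
$$\frac1{m^2}\sum_{x\in X,\,y\in Y}\mathcal D(\Gamma')(x,y)\le u+\delta-\frac{\theta\epsilon^2u}{2k}\le u.$$
Every feature $f$ in the family is 1-Lipschitz for some such $\mathcal D(\Gamma')$. Hence $|\mathbb E_{\mathcal U(X)}[f]-\mathbb E_{\mathcal U(Y)}[f]|\le u$. Also $|f(\mathsf p)-f(\mathsf q)|\le u$. By (1), $\bar d(\mathsf p,\mathsf q)\le\gamma u<u$. This forces $u=2\epsilon$, so $\bar d\le2\epsilon+\delta\le3\epsilon$ on $X\times Y$.

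**Proof of (b).** The assumption gives $\gamma^{L+2}\ge1-\delta\epsilon$. Let $v=d^*(\mathsf p,\mathsf q)$. Every other pair in $\{\mathsf p,\mathsf q,\top,\bot\}$ is at distance 1, because some action keeps both states in place with reward difference 1. So the function with values $v,0,1,0$ on these four states is 1-Lipschitz on them. It shows that $\mathcal K(d^*)(\alpha^+_\sigma,\alpha^-_\sigma)\ge v_\sigma$, where
$$v_1=v+\epsilon(1-v),\qquad v_0=v+\delta(1-v),\qquad v_{-1}=(1-\epsilon^2)v.$$
Waiting at most $L-1$ steps and then playing *go* gives $d^*(\ell,r)\ge\gamma^Lv_{\sigma(\ell,r)}$.

Every coupling $\xi$ of $\mu_x$ and $\nu_y$ has $\mathbb E_\xi[\sigma]\ge0$. Indeed,
$$\sigma\big((i,x_i,j),(i',y_{i'},j')\big)\ge\tfrac12x_iy_ij-\tfrac12x_{i'}y_{i'}j',$$
and both terms on the right have mean zero.

Suppose $v\le1-2\epsilon$. As $\delta\le\epsilon/4$, all three types satisfy $v_\sigma\ge v+2\delta\epsilon+\frac32\epsilon^2\sigma$. Therefore $d^*(x,y)\ge\gamma^{L+1}(v+2\delta\epsilon)$ on $X\times Y$. Playing *go* at $\mathsf p,\mathsf q$ then yields
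$$v\ge(1-\delta\epsilon)(v+2\delta\epsilon)\ge v+\delta\epsilon,$$
which is impossible. So $v>1-2\epsilon$, and $d^*(x,y)\ge\gamma^{L+1}(1-\epsilon^2)v\ge1-3\epsilon$. □

Taking $\theta=1/m^2$ and padding with unreachable states shows that the threshold for two actions lies between $n^2/4-O(n\log^3n)$ and $\lfloor n^2/4\rfloor$. For fixed $\theta$ and $\epsilon$, a horizon of $O(\log^3n)$ suffices for the collapse.

## 5 Collapse in the uncontrolled case

Both constructions above rely on the maximum over actions. In this section we show that quadratic width is needed for a fixed policy as well, and at a much shorter horizon. We use distributions that preserve true distances up to a factor $1-O(1/k^2)$, while any small set of features loses a factor $1-\Omega(1/k)$ on most pairs.

**Lemma 5.1.** *Let $k\ge3$ be an integer, let $|Z|$ be a positive multiple of $k^2$, and let $m\le\exp(|Z|/(4k^{10}))$. There are distributions $Q_1,\dots,Q_m$ on $Z$ such that:*

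*(i) $Q_i(z)\le k^2/|Z|$ for all $i$ and $z$;*

*(ii) any two of them have total variation distance at least $1-4/k^2$;*

*(iii) if $f$ takes values in an interval of length $M$, then $|\mathbb E_{Q_i}[f]-\mathbb E_{Q_j}[f]|>(1-\frac1{2k})M$ for at most $8k^8$ ordered pairs $(i,j)$.*

*Proof.* Split $Z$ into blocks of size $k^2$. On each block, let $g_i$ be a uniformly random arrangement of one value $k^2-k$, $k$ values 1, and zeros elsewhere. Make these choices independently for all blocks and all $i$. Put $Q_i(z)=g_i(z)/|Z|$, so (i) holds. Write $\langle\cdot\rangle$ for the average over $Z$.

For $i\ne j$, the block averages of $\min(g_i,g_j)$ lie in $[0,1]$ and have expectation $(2k^2+k)/k^4\le3/k^2$. Those of $g_ig_j$ lie in $[0,k^2]$ and have expectation 1. An average of $T$ independent variables in $[0,B]$ exceeds its mean by $\lambda$ with probability at most $\exp(-2T\lambda^2/B^2)$ [Hoeffding, 1963]. Hence each of
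$$\langle\min(g_i,g_j)\rangle\le\frac4{k^2},\qquad\langle(g_i-1)(g_j-1)\rangle\le\frac1{2k^2}$$
fails with probability at most $\exp(-|Z|/(2k^{10}))\le m^{-2}$. By a union bound, some choice satisfies both for all pairs. The first inequality is (ii).

For (iii), we may assume that $M>0$ and $|f|\le M/2$. Let $\Delta_i=\langle(g_i-1)f\rangle$. Then
$$|\Delta_i|\le M\langle(g_i-1)^+\rangle\le(1-1/k)M.$$
So $\Delta_i-\Delta_j>(1-\frac1{2k})M$ requires both $\Delta_i>\frac M{2k}$ and $\Delta_j<-\frac M{2k}$. Suppose $r$ indices satisfy $\Delta_i>\frac M{2k}$. Summing over them, the Cauchy–Schwarz inequality and $\langle(g_i-1)^2\rangle\le k^2$ give
$$\frac{rM}{2k}\le\frac M2\Big(rk^2+\frac{r^2}{2k^2}\Big)^{1/2}.$$
Thus $r\le2k^4$. The same bound holds for the other sign, which leaves at most $2(2k^4)^2$ ordered pairs. □

**Theorem 5.1.** *There are constants $k_0$ and $C$ with the following property. For all integers $k\ge k_0$ and $n\ge k^{16}$, some one-action MDP with at most $n$ states has states $s,t$ such that:*

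*(a) for every $\gamma$, every closed family of width at most $n^2/k^{16}$ has $\bar d(s,t)\le\exp(-k/500)$;*

*(b) $d^*(s,t)\ge1/3$ whenever the horizon is at least $C(k^2+\log\log n)$.*

*Proof.* Let $J=\lfloor k^2/100\rfloor$ and $b=4k^{10}\lceil\ln n\rceil$. Let $m$ be the least multiple of $k^2$ that is at least $4n/k^2$. For large $k_0$, we have $b\le m\le5n/k^2$.

Choose $b$ binary words of length $\ell=O(\log b)$ that differ pairwise in at least $0.45\ell$ positions. Random words have this property with positive probability, by Hoeffding's inequality. Turn each word into a deterministic cycle that emits the word as its reward sequence. Let $S_0$ consist of the starting states of these cycles.

Add layers $S_1,\dots,S_{2J}$, each with $m$ states of reward 0. The states of $S_{j+1}$ move according to the distributions of Lemma 5.1 with $Z=S_j$. The lemma applies because $m\le n\le\exp(b/(4k^{10}))$. The number of states is
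$$b\ell+2Jm\le O(n^{5/8}\log^2n)+n/10\le n.$$
Let $s,t$ be distinct states of $S_{2J}$.

For (a), let $w$ be the width and let $M_j$ be the $\bar d$-diameter of $S_j$. Fix a member $\Gamma'$. On $S_{j+1}\times S_{j+1}$, the metric $\mathcal D(\Gamma')$ is at most $M_j$. By (iii), it exceeds $(1-\frac1{2k})M_j$ on at most $8k^8w$ ordered pairs. Couple the successors of any two states of $S_{j+2}$ independently. By (i), the exceptional pairs have probability at most $8k^{12}w/m^2\le1/2$. The expected value of $\mathcal D(\Gamma')$ is therefore at most $(1-\frac1{4k})M_j$.

Every feature in the family is 1-Lipschitz for some $\mathcal D(\Gamma')$, so $M_{j+2}\le(1-\frac1{4k})M_j$. Since $M_0\le1$, we obtain $M_{2J}\le\exp(-J/(4k))\le\exp(-k/500)$.

For (b), the $d^*$-distance between two states of $S_0$ is $(1-\gamma)\sum_i\gamma^i$, summed over the times $i\geq0$ at which their rewards differ. This is at least $0.45\gamma^\ell$. By (ii), every coupling of the successors of two distinct states in a layer keeps them distinct with probability at least $1-4/k^2$. Induction over the layers gives
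$$d^*(s,t)\ge0.45\,\gamma^{\ell+2J}(1-4/k^2)^{2J}\ge0.41\,\gamma^{\ell+2J}.$$
This exceeds $1/3$ once the horizon is at least $10(\ell+2J)=O(k^2+\log\log n)$. □

### 5.1 Consequences for feature extraction

**Prototype refinement:** Take $k=\lfloor n^{1/16}\rfloor$ in Theorem 5.1. With at most $n$ prototypes, whether states or abstract ones, every choice of 1-Lipschitz activations reduces a distance of at least $1/3$ to $\exp(-\Omega(n^{1/16}))$. The same holds for every run whose sets are linearly independent.

This covers the Gibbs activation $\tau(x)=\exp(-\beta x)$ for $\beta\le1$. A fixed $\beta>1$ fails in the opposite direction. Take as prototypes two absorbing states with rewards 0 and $r>0$. Their computed distance evolves by $x\mapsto(1-\gamma)r+\gamma(1-\exp(-\beta x))$. If $\gamma\beta>1$, its limit exceeds the positive root of $x=\gamma(1-\exp(-\beta x))$, however small the true distance $r$ is.

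**Self-consistent embeddings:** Suppose that $\phi:S\to\mathbb R^w$ satisfies, for all $s,t$,
$$\|\phi(s)-\phi(t)\|_\infty=\max_a\Big[(1-\gamma)|R^a(s)-R^a(t)|+\gamma\big\|\mathbb E_{P^a(s)}[\phi]-\mathbb E_{P^a(t)}[\phi]\big\|_\infty\Big].$$
This is an analogue of the training target of [Zhang et al., 2021], using the maximum norm and expected next embeddings. The coordinates of $\phi$ form a closed family with one member. In the worst case, such an embedding therefore needs $\Omega(n^2)$ dimensions to approximate $d^*$ within a constant factor. In contrast, $s\mapsto d^*(s,\cdot)$ stores $d^*$ exactly in $n$ dimensions.

**Logical witnesses:** Consider real-valued formulas built from constants, connectives that are 1-Lipschitz for the maximum norm (such as $\min$ and $\max$), and modalities $\varphi\mapsto\pm(1-\gamma)R^a+\gamma\,\mathbb E_{P^a(\cdot)}[\varphi]$. Given a formula, let $\Gamma$ consist of the functions denoted by subformulas that occur directly under a modality. By structural induction, every subformula lies in $\Omega(\mathcal D(\Gamma))$, so $\{\Gamma\}$ is closed. In the chain of Theorem 5.1, any formula that separates $s$ from $t$ by more than $\exp(-k/500)$ thus has more than $n^2/k^{16}$ distinct subformulas.

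## 6 Discussion

We determined the width at which alternating between Lipschitz features and metrics can approximate $d^*$ uniformly in the discount factor. One feature identifies bisimilarity and $n$ features store the metric, but approximating it by refinement takes $\lfloor n^2/4\rfloor$ in the worst case.

The results concern metrics represented through features. A tabular method that pools the distances found in different iterations can update one pair at a time, at the cost of storing $\binom n2$ numbers. Theorem 3.1(b) bounds only the width, since its runs revisit earlier metrics and may be long. Our lower bounds also do not obstruct value function approximation: by the Bellman equation, the single feature $(1-\gamma)V^*$ forms a closed family. Guarantees for small prototype sets will therefore have to address values directly, or use additional structure in the MDP.

Two questions remain open. For Markov chains, we do not know the optimal trade-off between width and approximation factor, and we made no attempt to optimize the exponent 16. For layered runs with two actions, our bounds leave the leading constant between $1/4$ and $1/2$.
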